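# Support Vector Machines for Additive Classification Models: Scorecards and a Devil's Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive kernels are used in support vector machines (SVMs) because the fitted components can be interpreted. For the hinge loss it is known that the risk of such an SVM converges. We ask what the fitted function converges to. In almost every additive logistic model with two inputs, however smooth, the limit is a step function with finitely many odd integer values, and the classifier is in general not Bayes consistent. If a dummy variable is added and one input has an isolated category, such as "missing", then the estimated coefficient of the dummy almost always converges to a *rational* number. This limit does not move at all under sufficiently small gross-error contamination. In almost every model close to a linear logistic model with a strong signal, the limiting coefficient is a devil's staircase as a function of the true one: it is continuous and has a plateau at every rational value it crosses. With an isolated category the plateaus have full measure.

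## 1 Introduction

Kernel methods allow prior knowledge about a prediction problem to be expressed through the choice of the kernel. A basic example is a sum of kernels, each acting on one input. It forces the predictor to be additive, so that the contribution of each input can be plotted and explained. In binary classification, the SVM based on a kernel with reproducing kernel Hilbert space (RKHS) $H$ is
$$
\arg\min_{f\in H}\ \frac1n\sum_{i=1}^n\big(1-y_if(x_i)\big)_+ +\lambda_n\|f\|_H^2 . \tag{1}
$$

The target of (1) is well understood at two extremes. For a rich kernel it is the Bayes rule (Lin, 2002). For the linear kernel the estimator behaves like a regular M-estimator (Koo et al., 2008), and under suitable conditions it recovers the slope of a binary choice model up to scale (Chang et al., 2026).

For additive kernels, Christmann and Hable (2010) proved convergence of the risk for convex Lipschitz losses. They identified the limit of the estimator in quantile regression when the quantile function is additive, and Christmann and Zhou (2016) obtained rates in that case. The corresponding assumption for the hinge loss is almost never met, because an additive function on a product space with values $\pm1$ depends on only one input. These results therefore do not say what the components of an additive SVM classifier estimate.

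The main goal of this paper is to answer this question for two nonparametric components, with or without a dummy variable. This is the type of kernel that Christmann and Hable (2010) fit to their rent data. We assume that the data follow an additive logistic model, so the Bayes rule is the sign of an additive function. Nevertheless, the SVM estimates a *scorecard*, which divides each input into finitely many classes and awards points to each class. Without the dummy the points are integers. With the dummy, its coefficient locks onto rational values.

The closest statistical work is that of Uematsu and Lee (2017). They found ties and integer-valued optimal functions for the hinge loss in bipartite ranking, where predictors have the form $f(x)-f(x')$. The rounding argument behind our first result is of the same kind and is classical in network optimization (Rockafellar, 1984). It is also known that convex losses can fail on restricted function classes (Long and Servedio, 2010). A dummy variable destroys the integrality, and our main results describe what replaces it. They have analogues in Aubry–Mather theory, but to our knowledge they are new for SVMs.

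Section 2 collects the known results we need. Section 3 contains the theorems on the limit and its robustness, and Section 4 exhibits the staircase. Section 5 is a discussion. The proofs are in the Appendix.

## 2 Background on additive support vector machines

Let $\mathcal X_1,\mathcal X_2$ be compact metric spaces, $\mathcal X=\mathcal X_1\times\mathcal X_2\times\{0,1\}$ and $\mathcal Y=\{-1,1\}$. We write $x=(x_1,x_2,z)$. The observations are independent with distribution $\mathrm P$, and the *hinge risk* is $\mathcal R_{\mathrm P}(f)=\mathbb E(1-Yf(X))_+$.

Let $k_j$ be a continuous kernel on $\mathcal X_j$ whose RKHS is dense in $C(\mathcal X_j)$, for example a Gaussian kernel on a compact subset of $\mathbb R^d$. Let $\lambda_n\to0$ and $n\lambda_n^2\to\infty$. We denote by $\hat f_n^{\,0}$ the SVM (1) with kernel $k_1+k_2$, and by $\hat f_n$ the SVM with kernel $k_1+k_2+zz'$. The latter lies in
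$$
\mathcal F=\{f_1(x_1)+f_2(x_2)+cz:\ f_1,f_2\text{ bounded and measurable},\ c\in\mathbb R\},
$$
and $\hat c_n$ is its coefficient of $z$. The subspace with $c=0$ is $\mathcal F_0$. The following is a special case of Christmann and Hable (2010, Theorem 3).

**Theorem 1.** *For every distribution $\mathrm P$ on $\mathcal X\times\mathcal Y$, we have $\mathcal R_{\mathrm P}(\hat f_n)\to\inf_{\mathcal F}\mathcal R_{\mathrm P}$ and $\mathcal R_{\mathrm P}(\hat f_n^{\,0})\to\inf_{\mathcal F_0}\mathcal R_{\mathrm P}$ in probability.*

We also use two facts about concave functions. On $\mathbb R$, such a function has a second-order Taylor expansion almost everywhere. On an open convex subset of $\mathbb R^3$, the points where its superdifferential has dimension at least two form a set of $\sigma$-finite one-dimensional Hausdorff measure (Alberti et al., 1992).

Several ideas below come from Aubry–Mather theory, where $c/2$ corresponds to a rotation number. Aubry (1983) described devil's staircases for the Frenkel–Kontorova model. Mather (1987, 1990) proved a modulus of continuity for the Peierls barrier and studied the corners of the minimal action at rationals. Generic uniqueness and generic finiteness of minimizers are due to Mañé (1996) and Bernard and Contreras (2008). Shi and Xue (2026) proved that Aubry's staircase is complete under uniform hyperbolicity. We use none of these theorems and assume no hyperbolicity.

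## 3 The limit of additive support vector machines

### 3.1 Model and assumptions

Let $\sigma(t)=1/(1+\exp(-t))$.

**Main assumptions**

1. *The spaces, the kernels and $(\lambda_n)$ are as in Section 2.*
2. *There are probability measures $\mu_j$ with support $\mathcal X_j$ such that the input distribution $\mathrm P_{\mathcal X}$, which is fixed throughout, has a continuous positive density with respect to $\mu_1\otimes\mu_2\otimes(\delta_0+\delta_1)$.*
3. *We have $\mathrm P(Y=1\mid x)=\sigma(a(x))$, where*
$$
a=a_0+\sum_{m\ge1}\xi_mh_m+\theta z .
$$
*The functions $a_0,h_1,h_2,\dots$ belong to $C(\mathcal X_1)+C(\mathcal X_2)$, and the span of the $h_m$ is uniformly dense in this space. The $\xi_m$ are independent, have Lebesgue densities, and satisfy $\sum_m|\xi_m|\,\|h_m\|_\infty<\infty$.*

The sequence $\xi=(\xi_m)$ is drawn once, before the data, and serves only to define "almost every model". For $\theta$ we use Lebesgue measure. The perturbation may be arbitrarily small and smooth. On $[0,1]^2$, for instance, the $h_m$ may be the powers of $x_1$ and of $x_2$, with coefficients so small that $a$ is real analytic.

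A *scorecard* is an element of $\mathcal F$ whose components take finitely many values. For any distribution $\mathrm P$, define the convex *profile risk*
$$
\Pi_{\mathrm P}(c)=\inf_{f\in\mathcal F_0}\mathcal R_{\mathrm P}(f+cz).
$$
We call $\mathrm P$ *locked at* $c$ if $c$ is rational and the one-sided derivatives satisfy $\Pi_{\mathrm P}'(c-)<0<\Pi_{\mathrm P}'(c+)$.

### 3.2 Consistency

We begin with the model without a dummy variable.

**Theorem 2.** *Suppose that the main assumptions hold with $\theta=0$. For almost every $\xi$ there is a scorecard $f^*=f_1+f_2$, where $f_1$ takes even and $f_2$ odd integer values, such that*
$$
\|\hat f_n^{\,0}-f^*\|_{L_1(\mathrm P_{\mathcal X})}\to0\quad\text{in probability.}
$$
*If moreover $\mathcal X_1,\mathcal X_2$ are connected, and $a$ takes both signs and depends on both inputs, then the misclassification probability of $\hat f_n^{\,0}$ converges in probability to a number strictly larger than the Bayes error.*

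The limit is the unique minimizer of the hinge risk in $\mathcal F_0$, so it does not depend on the kernels. Even if the true decision boundary is analytic and almost straight, the limiting decision region is a finite union of product sets.

The next theorem is our main result. Its hypothesis holds when one input has a separate category, such as "missing" or "not applicable", in addition to its continuous range. The probability of this category may be arbitrarily small.

**Theorem 3.** *Suppose that the main assumptions hold and that $\mathcal X_1$ has an isolated point. For almost every $(\xi,\theta)$ there are $q\in\mathbb N$ and a scorecard $f^*=f_1+f_2+cz$, with $c$ and all values of $f_1,f_2$ in $\frac1q\mathbb Z$, such that*
$$
\|\hat f_n-f^*\|_{L_1(\mathrm P_{\mathcal X})}\to0\quad\text{and}\quad\hat c_n\to c\quad\text{in probability.}
$$
*Moreover, $\mathrm P$ is locked at $c$.*

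### 3.3 Robustness

The bias bound of Christmann and Hable (2010, Theorem 5) for a contamination of size $\varepsilon$ is of order $\varepsilon/\lambda$. It gives no information along a sequence $\lambda_n\to0$. At a locked distribution, the maximal asymptotic bias of the coefficient is exactly zero.

**Theorem 4.** *Suppose that the main assumptions hold and that $\mathrm P$ is locked at $c$. Then there is $\varepsilon_0>0$ such that $(1-\varepsilon)\mathrm P+\varepsilon\mathrm Q$ is locked at $c$ for all $\varepsilon\in[0,\varepsilon_0]$ and all distributions $\mathrm Q$ on $\mathcal X\times\mathcal Y$. Under each of these distributions, $\hat c_n\to c$ in probability.*

Here $\mathrm Q$ is arbitrary. It may be singular, and it need not follow an additive model.

## 4 Example: an almost linear logistic model

Let $\mathcal X_2=[0,1]$, and let $\mathcal X_1$ be either $[0,1]$ or $\{-1\}\cup[0,1]$. On $[0,1]$, let both $\mu_j$ be proportional to Lebesgue measure. Take
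$$
a_0=\gamma(x_1-x_2),\qquad\sum_m|\xi_m|\,\|h_m\|_\infty\le1,\qquad\theta\in\Theta=[-\gamma/10,\gamma/10].
$$

**Theorem 5.** *Suppose that the main assumptions hold in this setting and that $\gamma$ is sufficiently large. Then the following statements are true for almost every $\xi$.*

*(a) For every $\theta\in\Theta$, $\hat c_n$ converges in probability to a number $c(\theta)$. The function $c$ is continuous, with $c(-\gamma/10)<-1$ and $c(\gamma/10)>1$.*

*(b) For every rational $r\in(\min c,\max c)$ there is a nonempty open interval of parameters $\theta$ for which $\mathrm P$ is locked at $r$. The function $c$ is locally constant on a dense open subset of $\Theta$.*

*(c) If $\mathcal X_1=\{-1\}\cup[0,1]$, the open intervals on which $\mathrm P$ is locked have full measure in $\Theta$. In particular, $c'=0$ almost everywhere.*

Parts (a) and (b) need no isolated point. They also show that the integrality in Theorem 2 fails as soon as one binary input is added.

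## 5 Discussion

With the logistic loss, the additive risk minimizer in our model is $a$ itself, and the coefficient of the dummy is $\theta$. With the hinge loss, the limiting components have jumps that are absent from the model, and the limiting coefficient typically ignores small changes of $\theta$. Steps in the fitted components of an SVM should therefore not be read as thresholds in the population. The same mechanism yields a finite scorecard without any constraint, and it gives the exact robustness of Theorem 4.

Our results are asymptotic, and they do not say how large $n$ must be before the steps are visible. The radius $\varepsilon_0$ depends on $\mathrm P$, and Theorem 4 concerns only the coefficient. We do not know whether the plateaus have full measure when there is no isolated point. Models with several dummies or with three continuous inputs also remain open.

## Appendix: Proofs

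Positive constants $C$ and $\kappa$ may change from line to line. It is convenient to write $f=2g-1$ with
$$
g=u(x_1)-v(x_2)+\beta z,
$$
and to call $\beta=c/2$ the *slope* of $g$. Put $e=(1+y)/2\in\{0,1\}$ and $\psi(t)=t_+-(1-t)_+$. All difference quotients of $\psi$ lie in $[1,2]$. The rescaled risk is
$$
R(g):=\tfrac12\mathcal R_{\mathrm P}(2g-1)=\tfrac12\mathbb E\big[|g-e|-y(g-e)\big]=\int\big[g_+-\sigma(a)\psi(g)\big]\,d\mathrm P_{\mathcal X}. \tag{A.1}
$$
Let $V(\beta)=\frac12\Pi_{\mathrm P}(2\beta)$, and let $\mathcal K(\beta)$ be the set of $g\in\mathcal F$ with slope $\beta$ and $R(g)=V(\beta)$, modulo null sets. By Theorem 1 and convexity, $\hat c_n\to2\beta$ in probability whenever $\beta$ is the unique minimizer of $V$. This holds for every distribution.

Put $\mu=\mu_1\otimes\mu_2$. Under the main assumptions, $\mathrm P$ has a continuous density $p$ with $0<p_0\le p\le p_1$ with respect to $\mu$ times counting measure in $(z,y)$. For given $v$ and $\beta$ we have $R(g)=\int F(x_1,u(x_1))\,d\mu_1$, where
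$$
F(x_1,t)=\sum_{y,z}\int\big(y(e-t+v-\beta z)\big)_+\,p\,d\mu_2
$$
is convex in $t$. There is an analogous formula with the roles of $u$ and $v$ exchanged.

Two propositions are needed for Theorem 2.

**Proposition 6.** *(a) For every $B$ there is $M=M(B,p_0,p_1)$ with the following property. If $R(g)\le B$, then $|\beta|\le M$, and there is $\tilde g$ with the same slope and with components bounded by $M$ such that $R(\tilde g)\le R(g)-p_0\|g-\tilde g\|_{L_1(\mu)}$. In particular, $\mathcal K(\beta)$ is nonempty, convex, closed and uniformly bounded, and $V$ attains its minimum.*

*(b) If $\beta\in\frac1q\mathbb Z$, every extreme point of $\mathcal K(\beta)$ has components with values in $\frac1q\mathbb Z$.*

*(c) Let $\beta$ be rational and let $\mathcal K(\beta)$ be a point or a segment. Then its elements are scorecards. If they all agree on a rectangle $A_1\times A_2$ of positive measure, then every sequence $g_n$ with slope $\beta$ and $R(g_n)\to V(\beta)$ converges to them in $L_1(A_1\times A_2)$.*

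*Proof.* (a) Normalize $\int v\,d\mu_2=0$. Since $t_++(1-t)_+\ge|t|$, the numbers $|\beta|$, $\|u\|_1$ and $\|v\|_1$ are at most $2B/p_0$. By Markov's inequality, for large $M$ the derivative of $F(x_1,\cdot)$ is at least $p_0$ on $[M,\infty)$ and at most $-p_0$ on $(-\infty,-M]$. Clip $u$ at $\pm M$, and then treat $v$ in the same way. Existence follows from weak compactness in $L_2$, because $R$ is convex and continuous.

(b) For $\omega\in[0,1]$, obtain $g_\omega$ by applying $t\mapsto\lfloor qt+\omega\rfloor/q$ to $u$ and $v$. Then $g=\int_0^1g_\omega\,d\omega$ and $\lfloor qg\rfloor\le qg_\omega\le\lceil qg\rceil$. The loss is affine between neighbouring points of $\frac1q\mathbb Z$, so $R(g)=\int_0^1R(g_\omega)\,d\omega$. If $g\in\mathcal K(\beta)$, almost all $g_\omega$ therefore lie in $\mathcal K(\beta)$. If $g$ is extreme, almost all of them equal $g$.

(c) The first claim follows from (b). For the second, it suffices to find a convergent subsequence. By (a) we may assume that $u_n,v_n$ are uniformly bounded and converge weakly to the components $u,v$ of an element of $\mathcal K(\beta)$. Convexity in the second component gives
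$$
R(g_n)\ge R(u_n-v+\beta z)+\int\Gamma_n\,(v_n-v)\,d\mu_2 .
$$
Here $\Gamma_n(x_2)$ is the right derivative at $v(x_2)$ of the analogue of $F$ formed with $u_n$. On each of the finitely many level sets of $v$, the $\Gamma_n$ are uniformly bounded and uniformly equicontinuous, because $p$ is continuous. They are thus relatively compact in $L_2$, and the integral tends to zero.

Hence, along a subsequence, $F(x_1,u_n(x_1))\to\min F(x_1,\cdot)$ almost everywhere. The smallest and the largest minimizer of $F(x_1,\cdot)$, combined with $v$, both define elements of $\mathcal K(\beta)$. They therefore agree with $u$ almost everywhere on $A_1$, and $u_n\to u$ there. The same argument applies to $v_n$ on $A_2$. $\square$

Let $\mathcal H$ be the span of $z,h_1,h_2,\dots$, and put
$$
\Psi_h(g)=\int h\,\sigma'(a)\,\psi(g)\,d\mathrm P_{\mathcal X},\qquad\mathcal E(g)=R(g)-\min_{\mathcal F}R .
$$

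**Proposition 7.** *(a) For almost every $(\xi,\theta)$, $R$ has a unique minimizer $g^*$ in $\mathcal F$, and for all $h\in\mathcal H$ and $M>0$ there is $C$ such that*
$$
|\Psi_h(g)-\Psi_h(g^*)|\le C\sqrt{\mathcal E(g)}\qquad(g\in\mathcal F,\ \|g\|_\infty\le M). \tag{A.2}
$$
*(b) For every $\theta$ and almost every $\xi$, $\mathcal K(0)$ is a point.*

*(c) For almost every $\xi$, the set $\mathcal K(\beta)$ is a point or a segment for all $\theta$ and all minimizers $\beta$ of $V$.*

*Proof.* Let $W(a)=\min_{\mathcal F}R$, as a function of $a$. By Proposition 6(a), the minimum can locally be taken over a uniformly bounded set of functions. By (A.1), $W$ is continuous, and on finite-dimensional affine spaces it is locally the sum of a concave and a quadratic function.

(a) By Fubini's theorem, for almost every $(\xi,\theta)$ and each $h\in\{z,h_1,h_2,\dots\}$ there are $b$ and $C$ with $W(a+th)\ge W(a)-bt-Ct^2$ for $|t|\le1$. For $\|g\|_\infty\le M$, (A.1) gives $W(a+th)\le R(g)-t\Psi_h(g)+Ct^2$. Hence
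$$
\mathcal E(g)\ge t\,(\Psi_h(g)-b)-Ct^2\qquad(|t|\le1).
$$
Taking $t$ to be a small multiple of $\Psi_h(g)-b$ yields $|\Psi_h(g)-b|\le C\sqrt{\mathcal E(g)}$. By linearity in $h$, (A.2) holds for every minimizer $g^*$.

If $g$ is another minimizer, then $\Psi_h(g)=\Psi_h(g^*)$ for all $h\in\mathcal H$. By approximation in $L_2$, this also holds for $h=g-g^*$. Since $\psi$ is strictly increasing, $g=g^*$.

(b) Repeat the argument with $\mathcal F_0$ and the directions $h_m$ alone.

(c) Suppose that $\mathcal K(\beta)$ contains a triangle. The convex functions $g_+$ and $(1-g)_+$ enter $R$ with positive weights, so almost everywhere they are affine on this triangle. Thus $g\mapsto(\Psi_{h_m}(g))_m$ is affine on it, and it is injective by the argument just used. Some pair of coordinates $m,m'$ is then already injective.

The vectors $-(\Psi_z,\Psi_{h_m},\Psi_{h_{m'}})(g)$, $g\in\mathcal K(\beta)$, are supergradients of $W$ in the variables $(\theta,\xi_m,\xi_{m'})$. The superdifferential therefore has dimension at least two. With the other coefficients fixed, such points form a set of $\sigma$-finite length, whose projection to the $(\xi_m,\xi_{m'})$-plane is null. The exceptional set of $\xi$ for this pair is the projection of a Borel set, hence universally measurable, and it is null by Fubini's theorem. There are only countably many pairs. $\square$

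*Proof of Theorem 2.* By Propositions 7(b) and 6(b), the minimizer in $\mathcal F_0$ is unique and has bounded integer-valued components $u,v$. Put $f_1=2u$ and $f_2=-2v-1$. Convergence follows from Theorem 1 and Proposition 6(c). Since $|f^*|\ge1$, the misclassification probability converges to that of $f^*$.

Write $a=a_1(x_1)-a_2(x_2)$. Under the additional assumptions, the ranges of $a_1$ and $a_2$ contain a common open interval. Choose open intervals $I_1<I_2<\cdots$ in it. If $f^*$ attained the Bayes error, it would have the sign of $a$ almost everywhere on $\{a\ne0\}$. For almost all choices of $s_l\in a_1^{-1}(I_{2l})$ and $t_l\in a_2^{-1}(I_{2l+1})$ we would then have
$$
f^*(s_l,t_l)<0<f^*(s_{l+1},t_l)\qquad(l\ge1).
$$
So $f_1$ would take infinitely many values, a contradiction. $\square$

The next proofs use a dual form of the excess risk. Let $g^*$ be any minimizer of $R$ in $\mathcal F$, with slope $\beta$, and let $\mathcal M=\{(x,y):g^*(x)=e\}$ be its *margin*. The directional derivatives of $R$ at $g^*$ are nonnegative, so
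$$
\big|\mathbb E[(y-\operatorname{sgn}(g^*-e))\,w]\big|\le\mathbb E[1_{\mathcal M}|w|]\qquad(w\in\mathcal F).
$$
The Hahn–Banach theorem gives a function $\alpha(x,y)\in[-1,1]$, equal to $\operatorname{sgn}(g^*-e)$ off $\mathcal M$, with $\mathbb E[\alpha w]=\mathbb E[yw]$ for all $w\in\mathcal F$. With $\ell(t)=\frac12(|t|-\alpha t)$, (A.1) becomes
$$
\mathcal E(g)=\mathbb E\,\ell(g-e). \tag{A.3}
$$
At each $(x,y)$, the function $\ell$ is nonnegative and sublinear, and $\ell(t)+\ell(-t)=|t|$. Also $\ell(s)\le\ell(t)$ if $s$ lies between $0$ and $t$.

Put $N(w)=\mathbb E[1_{\mathcal M}\ell(w)]$. Then $\mathcal E(g^*+w)\ge N(w)$. If $g^*$ is a scorecard, there is $\tau_0>0$ such that
$$
\mathcal E(g^*+w)=N(w)\qquad(\|w\|_\infty\le\tau_0). \tag{A.4}
$$
Taking $w=(g-g^*)/\Delta$ with $g\in\mathcal K(\beta\pm\Delta)$ and $\Delta\downarrow0$ shows, for either sign,
$$
V'(\beta\pm)=0\ \Longrightarrow\ \inf\{N(w):w\in\mathcal F\text{ has slope }\pm1\}=0. \tag{A.5}
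$$

*Proof of Theorem 3.* Fix $(\xi,\theta)$ as in Proposition 7(a), and let $g^*=u-v+\beta z$ be the minimizer. Let $x^\circ$ be the isolated point. It has positive mass, and we normalize $u(x^\circ)=0$. We show that, unless $\mathrm P$ is locked, the risk is too flat in some direction to be compatible with (A.2).

*Step 1: a consequence of the isolated point.* Let $g,g'\in\mathcal F$ be bounded by $M$, and suppose that $g'-g=w_1(x_1)-w_2(x_2)$ with $w_1,w_2\ge0$ and $w_1(x^\circ)=0$. We claim that
$$
\|w_1\|_1+\|w_2\|_1\le C_M\big(\sqrt{\mathcal E(g)}+\sqrt{\mathcal E(g')}\big). \tag{A.6}
$$
For $h=h(x_1,x_2)$ we have $\Psi_h(g')-\Psi_h(g)=\int h\,(w_1-w_2)\,\rho\,d\mu$. The weight satisfies $\kappa\le\rho\le1/\kappa$, with $\kappa$ independent of $g,g'$. For the continuous function $h=1-K\,1_{\{x_1=x^\circ\}}$ the integral is at least
$$
\kappa\|w_1\|_1+\big(K\kappa\,\mu_1(\{x^\circ\})-1/\kappa\big)\|w_2\|_1 .
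$$
Choose $K$ so that the bracket is at least $\kappa$. Approximate $h$ uniformly within $\kappa^2/2$ from the span of the $h_m$, and apply (A.2). This proves (A.6).

*Step 2: there is no flat direction.* Let $w=w_1-w_2\pm z$ with $w_j\in L_2(\mu_j)$. We claim that there are no uniformly bounded $g_n\in\mathcal F$ and numbers $0\ne\tau_n\to0$ with
$$
(g_n-g^*)/\tau_n\to w\ \text{ in }L_1\qquad\text{and}\qquad\mathcal E(g_n)=o(\tau_n^2). \tag{A.7}
$$
Otherwise, pass to a subsequence on which $\tau_n$ has constant sign. Then $(\psi(g_n)-\psi(g^*))/\tau_n\to\rho w$ in $L_1$ for a function $1\le\rho\le2$. By (A.2), $\int h\,\sigma'(a)\rho w\,d\mathrm P_{\mathcal X}=0$ for all $h\in\mathcal H$. Letting $h\to w$ in $L_2$ gives $w=0$, although $w$ has slope $\pm1$.

*Step 3: competitors with rational slope.* In Steps 3–5 we assume that $\beta$ is irrational. Let $\nu$ be the sum of the images of $\mu_1$ under $u$ and of $\mu_2$ under $v$ in $\mathbb T=\mathbb R/\mathbb Z$.

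Let $\phi$ be nondecreasing with $\phi(t+1)=\phi(t)+1$, and let $\beta'\in\mathbb R$. Suppose that the periodic function $d(t)=\phi(t+\beta)-\phi(t)-\beta'$ vanishes outside $D\subset\mathbb T$. For $g=\phi(u)-\phi(v)+\beta'z$,
$$
g-e=\big[\phi(u+\beta z)-\phi(v+e)\big]-z\,d(u)=\big[\phi(u)-\phi(v+e-\beta z)\big]-z\,d(v-\beta).
$$
Each bracket vanishes on $\mathcal M$, and elsewhere it is zero or has the sign of $g^*-e$. Thus $\ell$ vanishes at both brackets, and $\ell(g-e)\le z\min\{|d(u)|,|d(v-\beta)|\}$. By (A.3),
$$
\mathcal E(g)\le2p_1\|d\|_\infty\,\nu(D)\,\nu(D+\beta). \tag{A.8}
$$

Let $r/q$ be a fraction with $|q\beta-r|<1$. For $i\in\mathbb Z$, let $J_i\subset\mathbb T$ be the image of the closed interval with endpoints $i\beta$ and $(i+q)\beta-r$. Put
$$
\phi_i(t)=\frac1q\sum_{l=i+1}^{i+q}\lfloor t-l\beta\rfloor,\qquad g^{(i)}=\phi_i(u)-\phi_i(v)+\frac rq\,z .
$$
The functions $g^{(i)}$ are bounded uniformly in $i,r,q$. For $\beta'=r/q$ the sum defining $d$ telescopes to
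$$
d(t)=\tfrac1q\big(\lfloor t-i\beta\rfloor-\lfloor t-(i+q)\beta+r\rfloor\big).
$$
So $|d|\le1/q$, and $d$ vanishes outside $J_i$.

Now let $i\le i'<0\le j'\le i+q$ and $O=\{l\beta:i'<l\le j'\}\subset\mathbb T$. The function $\phi_i$ is right-continuous and jumps by $1/q$ at each point of $O$. Hence $\phi_i+\frac1q1_{\mathbb T\setminus O}$ is also nondecreasing. Its function $d$ is bounded by $2/q$ and vanishes outside $D=J_i\cup\{i'\beta,j'\beta\}$. Since $0\in O$, (A.6) applies to the two resulting competitors. Together with (A.8) it gives
$$
\nu(\mathbb T\setminus O)\le C\sqrt q\,\big[\nu(D)+\nu(D+\beta)\big],\qquad D=J_i\cup\{i'\beta,j'\beta\}. \tag{A.9}
$$

We use only fractions for which
$$
J_i\text{ contains no point }l\beta\text{ with }i<l<i+q. \tag{A.10}
$$
Two kinds of fractions have this property.

* For a continued fraction convergent with large $q$, $\operatorname{dist}(l\beta,\mathbb Z)>|q\beta-r|$ whenever $0<|l|<q$. This gives (A.10), and it shows that any $q$ consecutive arcs $J_i$ are disjoint.
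* Start from $\lfloor\beta\rfloor<\beta<\lceil\beta\rceil$, and repeatedly replace one of the Farey neighbours $r_1/q_1<\beta<r_2/q_2$ by their *mediant* $r/q=(r_1+r_2)/(q_1+q_2)$. The denominators of successive mediants increase and at most double. Every integer pair $(l,r')$ with $0<l<q$ is an integer combination of $(q_1,r_1)$ and $(q_2,r_2)$, with one coefficient positive and the other nonpositive. So $l\beta-r'$ lies outside the open interval $(q_2\beta-r_2,\,q_1\beta-r_1)$. This interval contains $0$ and $q\beta-r$, which gives (A.10).

*Step 4: $\nu$ is concentrated on one orbit.* Put $T_n=\nu(\mathbb T\setminus\{l\beta:|l|\le n\})$. We show that
$$
T_n\le n^{-4}\quad\text{for all large }n. \tag{A.11}
$$
First let $r/q$ be a convergent and $1\le n\le q/3$. Apply (A.9) with $i'=i$ and $j'=i+q$, once for $i=n-q$ and once for $i=-n-1$. The two sets $O$ intersect in $\{l\beta:|l|\le n\}$, so
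$$
T_n\le C\sqrt q\,\big[\nu(J_{n-q})+\nu(J_{n-q+1})+\nu(J_{-n-1})+\nu(J_{-n})\big].
$$
Sum over $n_0<n\le n_0+\Lambda\le q/3$. Each of the four families consists of disjoint arcs, and by (A.10) they miss $\{l\beta:|l|\le n_0\}$. Hence $\Lambda T_{n_0+\Lambda}\le4C\sqrt q\,T_{n_0}$. Thus $T_n$ halves every $O(\sqrt q)$ steps, and $T_{\lfloor q/3\rfloor}\le C\exp(-\kappa\sqrt q)$. In particular, $T_K\le K^{-4}$ for infinitely many $K$.

Next, for a given $K$ choose a mediant with $2K+4\le q\le4K+8$. Apply (A.9) with $i=-K-2$, $i'=-n-1$ and $j'=n$, where $1\le n\le K$. By (A.10),
$$
T_n\le C\sqrt K\,\big[T_K+T_{n-1}-T_{n+1}\big].
$$
Averaging over a block of length $\Lambda=\lceil4C\sqrt K\rceil$ gives $T_{n_0+\Lambda}\le\frac12T_{n_0}+C\sqrt K\,T_K$. Therefore
$$
T_n\le2^{1-\lfloor n/\Lambda\rfloor}+2C\sqrt K\,T_K\qquad(n\le K).
$$
For large $K$, the inequality $T_K\le K^{-4}$ thus implies $T_n\le K^{-10/3}\le n^{-4}$ for all $n\in[K^{2/3},K^{5/6}]$.

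Given a large $n$, start from some $K\ge n^{6/5}$ with $T_K\le K^{-4}$, and replace $K$ by $\lceil K^{4/5}\rceil$ as long as $K>n^{3/2}$. This preserves the inequality and ends with $K\in[n^{6/5},n^{3/2}]$. One more application proves (A.11).

*Step 5: $\beta$ is rational.* By (A.11) there are integer-valued $w_j\in L_2(\mu_j)$ with $u\equiv w_1\beta$ and $v\equiv w_2\beta$ modulo $1$. Put $w=w_1-w_2+z$.

Successive mediants with denominators $q<q'\le2q$ differ by at least $1/(qq')$. So infinitely many mediants satisfy $|\tau|\ge1/(4q^2)$, where $\tau=r/q-\beta$. For these, let $K=\lfloor q/2\rfloor-2$ and $i=-K-2$. By (A.8), (A.10) and (A.11),
$$
\mathcal E(g^{(i)})\le CT_K^2=O(q^{-8})=o(\tau^2).
$$
Since $d(l\beta)=0$ for $|l|\le K$, we have $\phi_i(l\beta+j)=\phi_i(0)+lr/q+j$ for such $l$ and all $j\in\mathbb Z$. Hence $g^{(i)}-g^*=\tau w$ wherever $|w_1|,|w_2|\le K$. The remaining set has $\mu$-measure at most $T_K=o(|\tau|)$. Thus (A.7) holds as $q\to\infty$, contrary to Step 2.

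Consequently $\beta\in\frac1q\mathbb Z$ for some $q$. Proposition 6 and Theorem 1 now give the stated form of $f^*$ and the convergence.

*Step 6: $\mathrm P$ is locked.* Suppose that $V'(\beta\pm)=0$ for one of the signs, which we fix. Consider any $w=w_1-w_2\pm z$ with $w_j\in L_2(\mu_j)$, $w_1(x^\circ)=0$ and $N(w)\le\delta^2$. Put $S(n)=\mu_1(w_1>n)+\mu_2(w_2>n)$.

For $n\ge2$, let $\chi(t)=\min\{(t-n)_+,1\}$ and $w'=\chi(w_1)-\chi(w_2)$. Applying (A.6) to $g^*$ and $g^*+\tau_0w'$, and using (A.4), gives $S(n+1)^2\le CN(w')$. Where $|w_1-w_2|\ge2$, the value $w'$ lies between $0$ and $w$. Elsewhere $w'=0$, unless both $w_1$ and $w_2$ lie in $(n-2,n+3]$. Therefore
$$
N(w')\le\delta^2+4p_1\big(S(n-2)-S(n+3)\big)^2 .
$$
It follows that $S(n+3)\le C\,[\delta+S(n-2)-S(n+3)]$. Iteration gives
$$
S(n)\le C\big(\exp(-\kappa n)+\delta\big),
$$
with constants independent of $w$. The lower tails obey the same bound, since (A.6) also applies with $g$ and $g'$ exchanged. If $w^{(n)}$ is obtained by clipping $w_1$ and $w_2$ at $\pm n$, then
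$$
N(w^{(n)})\le\delta^2+Cn\big(\exp(-\kappa n)+\delta\big). \tag{A.12}
$$

By (A.5), for each $n$ there is such a $w$ with $\delta=\exp(-\kappa n)$. The clipped versions are bounded in $L_2$, and their values of $N$ tend to zero. As $N$ is convex and continuous, a weak limit $w$ has slope $\pm1$ and satisfies $N(w)=0$. Apply (A.12) to this limit with $\delta=0$. Put $\tau_n=\tau_0/(2n+1)$ and $g_n=g^*+\tau_nw^{(n)}$. By (A.4), $\mathcal E(g_n)=O(\exp(-\kappa n))$. So (A.7) holds, again contrary to Step 2. Hence $V'(\beta-)<0<V'(\beta+)$. $\square$

Theorem 4 rests on the following continuity property, which does not follow from convexity alone.

**Proposition 8.** *Let $\tilde{\mathrm P}=(1-\varepsilon)\mathrm P+\varepsilon\mathrm Q$, with rescaled risk $\tilde R$ and profile $\tilde V$. As $\varepsilon\to0$, uniformly in $\mathrm Q$, we have $\tilde V(\beta)\to V(\beta)$ for every $\beta$, and $\tilde V'(\beta\pm)\to V'(\beta\pm)$ for every rational $\beta$.*

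*Proof.* For a bounded version $g$ of an element of $\mathcal K(\beta)$,
$$
(1-\varepsilon)V(\beta)\le\tilde V(\beta)\le V(\beta)+\varepsilon(\|g\|_\infty+1).
$$
This proves the first claim.

Let $\beta\in\frac1q\mathbb Z$, $K\in\mathbb N$, $\Delta=1/(2Kq)$, $0<\delta<\Delta$ and $\omega=\delta/\Delta$. Take any $g=u-v+(\beta+\delta)z$ in $\mathcal F$. By taking quantiles, mark at most $K$ points of $\mathbb R/\frac1q\mathbb Z$ so that $u$ falls into each complementary open arc with $\mu_1$-probability at most $1/K$. Choose a $\frac1q$-periodic Borel set $G\subset\mathbb R$ that has measure $2K\delta=\omega/q$ per period and contains the $\delta$-neighbourhoods of all marked points. With $\chi(t)=\int_0^t1_G$, define
$$
g_1=\frac{\chi(u)-\chi(v)}\omega+(\beta+\Delta)z,\qquad g_0=\frac{g-\omega g_1}{1-\omega}.
$$
Then $g_0$ has slope $\beta$. For $s=u+\beta z-e$, which is congruent to $u$ modulo $1/q$,
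$$
\omega(g_1-e)=\int_v^s1_G+\delta z,\qquad(1-\omega)(g_0-e)=\int_v^s1_{\mathbb R\setminus G}.
$$
By (A.1), the loss of $g$ equals the corresponding convex combination of the losses of $g_1$ and $g_0$, unless these two numbers have strictly opposite signs.

In that case $z=1$ and $s<v$. The interval $[s,v]$ is not contained in $G$ and meets $G$ in measure less than $\delta$, and the discrepancy is at most $\delta$. Such an interval contains no marked point, so $u$ and $v$ lie in the same open arc. This event has $\tilde{\mathrm P}$-probability at most $2p_1/K+\varepsilon$. Hence
$$
\omega\tilde V(\beta+\Delta)+(1-\omega)\tilde V(\beta)\le\tilde R(g)+\delta\,(2p_1/K+\varepsilon).
$$
Take the infimum over $g$, subtract $\tilde V(\beta)$, divide by $\delta$, and let $\delta\downarrow0$. Together with convexity this gives
$$
0\le\frac{\tilde V(\beta+\Delta)-\tilde V(\beta)}\Delta-\tilde V'(\beta+)\le\frac{2p_1}K+\varepsilon .
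$$
This includes the case $\varepsilon=0$. Letting first $\varepsilon\to0$ and then $K\to\infty$ proves the claim for right derivatives. For left derivatives, replace $z$ by $1-z$. $\square$

*Proof of Theorem 4.* By Proposition 8, the strict inequalities $\tilde V'(\frac c2-)<0<\tilde V'(\frac c2+)$ hold for small $\varepsilon$, uniformly in $\mathrm Q$. Then $c/2$ is the unique minimizer of $\tilde V$, and Theorem 1 applies. $\square$

*Proof of Theorem 5.* Fix $\xi$ as in Proposition 7(c).

*Step 1: minimizers have long ranges.* Put $s=x_1-x_2+\theta z/\gamma$, so that $|a-\gamma s|\le1$. The test function $\frac12+\sqrt\gamma\,s$ shows that $\min R=O(\gamma^{-1/2})$, uniformly in $\xi$ and $\theta\in\Theta$.

Let $g=u-v+\beta z$ be a minimizer. Call an input *bad* if $s\ge0.01$ and $g<0.9$, or if $s\le-0.01$ and $g>0.1$. For $\gamma\ge100$, the bad inputs have probability at most $20\min R$, which is arbitrarily small for large $\gamma$.

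If $\theta=\gamma/10$, choose $(x_1,x_2)$ with $-0.09\le x_1-x_2\le-0.01$ that is bad for neither value of $z$. This gives $\beta\ge0.8$. Similarly, $\beta\le-0.8$ if $\theta=-\gamma/10$.

For any $\theta\in\Theta$, draw $t_1,\dots,t_7$ independently and uniformly from the intervals $[l/8-0.005,\ l/8+0.005]$. With positive probability, none of the inputs $(t_l,t_{l\pm1},z)$ with $l=2,4,6$ is bad. For these $l$ and both values of $z$, we then have
$$
u(t_l)-v(t_{l-1})+\beta z\ge0.9,\qquad u(t_l)-v(t_{l+1})+\beta z\le0.1 . \tag{A.13}
$$

*Step 2: the margin contains a cycle.* Let $\beta$ be a rational minimizer of $V$. Let $g^*=u-v+\beta z$ be the midpoint of $\mathcal K(\beta)$, which is a scorecard by Proposition 6(c). We may assume $\beta\ge0$, since (A.13) is preserved when $z$ is replaced by $1-z$. We may also assume that each value of $u$ or $v$ occurring in (A.13) is taken on a subset of $[0,1]$ of positive measure.

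By (A.13), $u(t_{l+2})-u(t_l)\ge0.8+\beta$ for $l=2,4$. Hence the interval $I=(u(t_2),\,u(t_6)-0.1)$ is longer than $1+\beta$ and contains $u(t_4)$. Moreover, both $u$ and $v$ take values on either side of $I$.

Let $A_t=\{x_1\in[0,1]:u(x_1)=t\}$ and $B_t=\{x_2:v(x_2)=t\}$. Suppose that $t\in I$, $\mu_2(B_{t'})>0$ and $t-t'+\beta z\in\{0,1\}$ for some $z$. We claim that $\mu_1(A_t)>0$.

The one-sided derivatives $F^\pm(x_1)$ of $F(x_1,\cdot)$ at $t$ are continuous in $x_1$, and $F^-<F^+$ because of the set $B_{t'}$. Almost everywhere, $u(x_1)$ minimizes $F(x_1,\cdot)$. Since $u$ takes values on both sides of $t$, the sum $F^-+F^+$ takes both signs on $[0,1]$. Near one of its zeros we have $F^-<0<F^+$, and so $u=t$ almost everywhere on an interval. This proves the claim. The same argument applies with $u$ and $v$ exchanged.

It follows that
$$
\mathcal A:=\{t\in I:\mu_1(A_t)>0\}=\{t\in I:\mu_2(B_t)>0\}.
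$$
This set is finite and nonempty. From $t\in\mathcal A$, move to $t+\beta$ if that point lies in $I$. Otherwise move to $t-1$, which then lies in $I$. By the claim, the walk stays in $\mathcal A$. It therefore enters a cycle, and the cycle contains at least one move of the first kind.

Associate with the cycle the following *blocks*:

* $A_t\times B_t$ with $(z,e)=(0,0)$, for each of its points $t$;
* $A_t\times B_{t-1}$ with $(z,e)=(0,1)$, for each move $t\to t-1$;
* $A_t\times B_{t+\beta}$ with $(z,e)=(1,0)$, for each move $t\to t+\beta$.

All blocks lie in the margin $\mathcal M$. Almost everywhere, $|g-e|$ is affine along $\mathcal K(\beta)$, and on $\mathcal M$ it vanishes at the midpoint. Hence all elements of $\mathcal K(\beta)$ agree on every block.

*Step 3: $V$ has a corner at $\beta$.* We use an elementary consequence of Fubini's theorem. If $w_{1,n}(x_1)-w_{2,n}(x_2)\to0$ in measure on a rectangle of positive measure, then there are constants $b_n$ such that $w_{1,n}-b_n\to0$ and $w_{2,n}-b_n\to0$ in measure on its sides.

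Suppose that $V'(\beta-)=V'(\beta+)=0$. By (A.5) there are $w_n^\pm$ with slopes $\pm1$ and $N(w_n^\pm)\to0$. Write $w_n^++w_n^-=w_{1,n}-w_{2,n}$, normalized so that $0$ is a median of $w_{1,n}$ on one set $A_t$ of the cycle. By sublinearity, $N(w_{1,n}-w_{2,n})\to0$.

Clip both components at $\pm\tau_0/2$. This does not increase $N$. By (A.4) and Proposition 6(c), the clipped difference tends to zero on every block. The blocks are linked by common sides, so the normalization forces both clipped components to tend to zero on all these sides. Hence $w_n^++w_n^-\to0$ in measure on every block. Since
$$
|w_n^+|\le\ell(w_n^+)+\ell(w_n^-)+|w_n^++w_n^-|,
$$
also $w_n^+\to0$ in measure on every block.

The two components of $w_n^+$ are therefore asymptotically equal to a common constant $b_n(t)$ on $A_t$ and $B_t$. A move $t\to t-1$ changes $b_n$ by $o(1)$. A move $t\to t+\beta$ changes it by $1+o(1)$, because $w_n^+$ has slope $1$. Summing around the cycle gives a contradiction.

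*Step 4: conclusion.* An interval of minimizers of $V$ would contain a rational point without a corner. Hence, for every $\theta\in\Theta$, the profile $V=V_\theta$ has a unique minimizer $\beta(\theta)$. Put $c(\theta)=2\beta(\theta)$.

For every $\varepsilon>0$ we have $\mathrm P_{\theta'}\ge(1-\varepsilon)\mathrm P_\theta$ when $\theta'$ is close to $\theta$. By Proposition 8, $V_\theta(b)$ is continuous in $\theta$ for every $b$, and so are $V_\theta'(b\pm)$ for rational $b$. Convexity and uniqueness make $\beta(\cdot)$ continuous. With Step 1 this proves (a).

Let $b$ be rational with $\beta(\theta_1)<b<\beta(\theta_2)$. The continuous function $V_\theta'(b-)+V_\theta'(b+)$ is positive at $\theta_1$ and negative at $\theta_2$, so it vanishes in between. At such a zero, $b$ minimizes $V_\theta$, and Step 3 gives $V_\theta'(b-)<0<V_\theta'(b+)$. These inequalities persist on an open interval of parameters. Thus every interval on which $c$ is not constant contains a plateau for each rational value crossed, which proves (b).

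Finally, being locked at a given value is an open condition in $\theta$. Part (c) therefore follows from Theorem 3 and Fubini's theorem. $\square$
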